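# Containing Faulty Agents in Distributed Autoepistemic Logic: Nearly Tight Size Bounds for Rule Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

Cramer, Van Hertum, Bogaerts and Denecker proposed distributed autoepistemic logic (dAEL) for access control, argued that it isolates faulty agents, and singled out a tractable fragment of rule theories. We study how much further fault isolation can be taken inside this fragment, under the well-founded semantics. Each of $k$ principals picks one of $q$ options or abstains, and faults may leave several choices open. A theory has *tolerance* $R$ if, whenever at most $R$ joint choices are open, it grants access exactly when the policy accepts all of them.

We show that every policy with a circuit of size $s$ has a propositional rule theory of tolerance $R$ and size $R\cdot\mathrm{poly}(s,k,q)$. Our main result is that the exponent of $R$ cannot be lowered. For every $\varepsilon>0$ there is a $\delta>0$ such that, for all large powers of two $q$ and all $R=q^r$ with integer $1\le r\le q^\delta$, an explicit policy with $k\le q$ and $s\le q^2$ needs propositional rule theories of size $R^{1-\varepsilon}$. This bound uses no complexity-theoretic assumption and allows recursion through negation. Unrestricted dAEL achieves every tolerance in size $\mathrm{poly}(s,k,q)$.

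## 1 Introduction

*Fault isolation* is the requirement that a misbehaving participant in a distributed system can do only limited damage. It matters in access control, where a decision may depend on statements of principals that the owner of a resource does not control. Cramer et al. (2023) model such decisions in *distributed autoepistemic logic* (dAEL). Each agent $B$ has a theory, $K_B\varphi$ means that $B$ supports $\varphi$, and access is granted if the owner supports it in the well-founded model.

We start from two of their contributions. They argue that an inconsistent agent affects other agents only through formulas that refer to it. They also show that reasoning in dAEL is NP-hard and coNP-hard, and propose the fragment $\mathrm{dAEL}_R$ of *rule theories* as a tractable alternative.

This form of isolation says little about policies, such as votes, that refer to every principal. For these we would like more: a fault should not block a request that would be granted however the fault were resolved. We ask what this guarantee costs in the rule fragment, measuring a fault by the number $R$ of ways to resolve it.

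For propositional rule theories under the well-founded semantics, the worst-case cost is essentially a factor $R$.

- A factor $R$, times a polynomial in the size of the policy, always suffices (Theorem 5.1). For instance, a polynomial-size policy on $k$ yes/no statements can be protected against any $O(\log k)$ faulty principals in polynomial size.
- Size $R^{1-\varepsilon}$ is necessary for explicit small policies with a large number $q$ of options, where $R=q^r$ and $r\le q^\delta$ (Theorem 5.4). This holds even for recursive theories spread over many trusted agents.

Section 2 motivates the requirement, and Section 3 recalls dAEL. Section 4 defines tolerance. Section 5 presents the two bounds, and Section 6 draws consequences for access control. We discuss related work in Section 7 and conclude in Section 8. The lower bound is proved in the appendix.

## 2 Motivation

The well-founded model is three-valued, so a principal can fail by leaving a statement *undefined*. This can happen by accident, as with mutual revocations, or on purpose.

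**Example 2.1.** The owner $A$ lets principal 2 decide on a request if principal 1 approves it, and lets principal 3 decide otherwise:
$$T_A=\{K_1p\wedge K_2p\Rightarrow \mathit{access},\quad \neg K_1p\wedge K_3p\Rightarrow \mathit{access}\}.$$
Suppose that 2 and 3 both state $p$. Then access is granted whether 1 approves or abstains. But if 1 states $\neg K_1p\Rightarrow p$, then $K_1p$ and $K_A\mathit{access}$ are undefined, and the request fails. Principal 1 has gained a veto that the policy never gave it. Adding $K_2p\wedge K_3p\Rightarrow\mathit{access}$ removes the veto.

One might try to repair every policy by listing the resolutions of the fault and evaluating the policy on each. A rule theory cannot do this directly, because no rule body is true exactly when a statement is undefined. Providing rules for every possible fault in advance is expensive. With $j$ undefined statements among $k$, there are $2^j$ resolutions but $\binom kj$ possible locations of the fault.

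The guarantee is a design choice, and Cramer et al. do not impose it. In their mutual revocation scenario they prefer to refuse access because its source would be unclear. We study its cost for an owner who wants it.

## 3 Formal Preliminaries

We write $[k]=\{1,\dots,k\}$, and $\log$ has base two. Circuits have fan-in two and may use constants. A circuit is *monotone* if it has only $\wedge$-gates and $\vee$-gates.

### 3.1 Distributed Autoepistemic Logic

We use finitely many agents and a finite propositional vocabulary. Formulas are built from atoms and the constants *true* and *false* with $\neg$, $\wedge$ and the operators $K_B$. The other connectives are abbreviations. A *distributed theory* gives each agent $B$ a finite set $T_B$ of formulas.

A *distributed possible world structure* (DPWS) $P$ gives each agent $B$ a set $P_B$ of structures. DPWSs are ordered by reverse inclusion in each component. For DPWSs $P,Q$ and a structure $I$, the value $\varphi^{P,Q,I}\in\{0,1\}$ is defined as usual for atoms, constants and $\wedge$, and by
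$$(\neg\varphi)^{P,Q,I}=1-\varphi^{Q,P,I},\qquad (K_B\varphi)^{P,Q,I}=1\iff \varphi^{P,Q,J}=1\text{ for all }J\in P_B .$$
This is the symmetric form (Denecker et al., 2003) of the valuation of Cramer et al. In a consistent belief pair $(P,Q)$, the formula $\varphi$ is $\mathbf t$ at $I$ if $\varphi^{P,Q,I}=1$, is $\mathbf f$ if $\varphi^{Q,P,I}=0$, and is $\mathbf u$ otherwise.

The first component of the approximator is
$$C(P,Q)_B=\{I\mid \psi^{Q,P,I}=1\text{ for all }\psi\in T_B\},$$
and the stable operator is $\mathrm{St}(Q)=\mathrm{lfp}\,C(\cdot,Q)$. Starting from the least DPWS $P^0$, let
$$Q^t=\mathrm{St}(P^t),\qquad P^{t+1}=\mathrm{St}(Q^t).$$
The limit $(P,Q)$ is the *well-founded model*. It satisfies $P=C(P,Q)$.

### 3.2 Rule Theories

A *literal* is an atom, a negated atom or *false*. We include *false* because it arises in grounding. A *modal complex* is built from constants and formulas $K_Bl$, with $l$ a literal, using connectives and modal operators. Its value does not depend on $I$.

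A *rule* is a formula $\varphi\Rightarrow l$ whose body $\varphi$ is a modal complex and whose head $l$ is a literal. The rule *fires* in $(P,Q)$ if $\varphi^{P,Q}=1$. If $T_B$ consists of rules, then
$$C(P,Q)_B=\{I\mid I\text{ satisfies the head of every rule of }T_B\text{ that fires in }(P,Q)\}.\tag{1}$$
The *size* of a theory is its number of symbol occurrences.

## 4 Monitors and Tolerance

Fix principals $1,\dots,k$ and atoms $p_1,\dots,p_q$. A principal chooses option $v\in[q]$ by stating $p_v$, and option $0$ by abstaining. A *profile* is a tuple $x\in\{0,\dots,q\}^k$. A *policy* is a function $f$ from profiles to $\{0,1\}$, where $1$ means that access is to be granted. Let $N=k(q+1)$. A circuit for $f$ takes as input the $N$ bits $[x_i=v]$.

**Definition 4.1.** A *monitor* consists of theories for a set of *trusted* agents, which contains the owner $A$ and none of the principals. It is a *rule monitor* if all its formulas are rules. Its size is the total size of its theories. An *environment* consists of arbitrary theories for the principals. The monitor *grants access* in an environment if $K_A\mathit{access}$ is $\mathbf t$ in the well-founded model of the combined theory.

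The following formulas say that principal $i$ has not taken a given option:
$$e_{i,v}=\neg K_ip_v\quad(v\in[q]),\qquad e_{i,0}=K_ip_1\vee\dots\vee K_ip_q .$$

**Definition 4.2.** Option $v$ is *open* for $i$ if $e_{i,v}$ is not $\mathbf t$ in the well-founded model. A *completion* is a profile in which every principal takes an open option.

Every principal has an open option. One that just states a single $p_v$, or states nothing, has exactly one. An inconsistent principal has all of $[q]$ open. For $q=1$, the completions are the ways of replacing each undefined $K_ip_1$ by true or false.

**Definition 4.3.** A monitor has *tolerance* $R$ for $f$ if, in every environment with at most $R$ completions, it grants access if and only if $f(x)=1$ for all completions $x$. It is *safe* if it never grants access when some completion has $f(x)=0$, however many completions there are.

Outside the rule fragment, tolerance takes little space.

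**Proposition 4.4.** *If $f$ has a circuit of size $s$, then some monitor of size $O(s+N^2)$ has tolerance $R$ for $f$ for every $R$.*

*Proof.* The owner uses atoms $y_{i,v}$ and an atom for each gate, with $\mathit{access}$ for the output. Its theory says that for each $i$ exactly one $y_{i,v}$ holds. It defines each gate by an equivalence, with the $y_{i,v}$ as circuit inputs, and it contains all formulas $e_{i,v}\Rightarrow\neg y_{i,v}$. Since $P=C(P,Q)$, the structures in $P_A$ are those that describe the evaluation of the circuit on a completion. ∎

## 5 The Size of Tolerant Rule Monitors

### 5.1 Upper Bound

**Theorem 5.1.** *If $f$ has a circuit of size $s$, then for every $R\ge1$ there is a safe rule monitor of tolerance $R$ for $f$ and size*
$$O\big(R\log^2(2R)\cdot N^2(s+N^2)\big).$$
*Its only trusted agent is the owner, and it uses no recursion.*

The idea is to split the profiles into cells by hashing, so that each cell holds at most one completion. That completion can then be recovered without testing for $\mathbf u$. We need a weak form of the theorem of Jaber et al. (2025), which we prove with their potential function.

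**Lemma 5.2.** *Let $t\le N$ and $\Pi\subseteq\mathbb F_2^N$ with $|\Pi|\le2^t$. With probability at least $1/2$, every fibre of a uniformly random surjective linear map $\mathbb F_2^N\to\mathbb F_2^t$ contains at most $t+2$ points of $\Pi$.*

*Proof.* Build the kernel as $V_{N-t}$, where $V_0=\{0\}$ and $V_{j+1}$ is spanned by $V_j$ and a uniform $z\notin V_j$. Let $n_j(y)=|\Pi\cap(y+V_j)|$ and $\Phi_j=\mathbb E_y\,2^{n_j(y)}\ge1$.

The quantity $\mathbb E_y\,2^{n_j(y)+n_j(y+z)}$ has average $\Phi_j^2$ over all $z$. It is at least $\Phi_j^2$ for $z\in V_j$, and it equals $\Phi_{j+1}$ for $z\notin V_j$. Hence $\mathbb E[\Phi_{j+1}\mid V_j]\le\Phi_j^2$, and Jensen's inequality gives $\mathbb E\ln\Phi_{j+1}\le2\,\mathbb E\ln\Phi_j$.

As $\ln\Phi_0\le2^{t-N}$, we get $\mathbb E\ln\Phi_{N-t}\le1$. So $\Phi_{N-t}\le e^2<8$ with probability at least $1/2$. A fibre with $t+3$ or more points would give $\Phi_{N-t}\ge8$. ∎

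*Proof of Theorem 5.1.* We may assume that $R\le(q+1)^k$ and that $f$ is not identically $0$. In this proof $e_{i,v}$ also denotes the bit "option $v$ is not open for $i$". We first build a monotone circuit in these bits.

*The policy.* For a profile $x$, let $e(x)$ be the vector of bits $[x_i\ne v]$. Push the negations in the circuit for $f$ to the inputs, and use $[x_i=v]=\bigwedge_{u\neq v}[x_i\ne u]$. This gives a monotone circuit $M$ of size $O(s+N^2)$ with $M(e(x))=f(x)$. By monotonicity, $M(1,\dots,1)=1$.

*The hash functions.* View profiles as vectors in $\mathbb F_2^N$ through the bits $[x_i=v]$. The completions form a *box*, that is, a product of nonempty sets of options. There are fewer than $2^N$ boxes. Let $t=\lceil\log R\rceil$. By Lemma 5.2 and a union bound, there are linear maps $h_1,\dots,h_N$ into $\mathbb F_2^t$ such that each box $\Pi$ with $|\Pi|\le R$ has some $h_a$ whose fibres all meet $\Pi$ in at most $t+2$ points.

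Let $t'=\lceil2\log(t+2)\rceil$. A random linear map into $\mathbb F_2^{t'}$ is injective on a given set of at most $t+2$ points with probability at least $1/2$. There are fewer than $2^{3N}$ sets $\Pi\cap h_a^{-1}(\sigma)$. So there are linear maps $g_1,\dots,g_{3N}$ such that each such set with at most $t+2$ points is mapped injectively by some $g_b$.

*The cells.* For $c=(a,\sigma,b,\tau)$, the *cell* $c$ consists of the profiles $x$ with $h_a(x)=\sigma$ and $g_b(x)=\tau$. Let $e^c_{i,v}=1$ if and only if no completion in this cell has $x_i=v$. These bits can be computed monotonically, as follows.

Fix $a$, $b$ and $i$, and write $(h_a(x),g_b(x))=\sum_j\Lambda(j,x_j)$. For $0\le j\le k$ and $\gamma\in\mathbb F_2^{t+t'}$, let $z_{j,\gamma}$ say that no choice of open options for the principals in $[j]\setminus\{i\}$ has $\Lambda$-sum $\gamma$. Then $z_{0,\gamma}=[\gamma\ne0]$, $z_{i,\gamma}=z_{i-1,\gamma}$, and
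$$z_{j,\gamma}=\bigwedge_{u=0}^q\big(e_{j,u}\vee z_{j-1,\gamma+\Lambda(j,u)}\big)\quad(j\ne 0,i),\qquad e^c_{i,v}=e_{i,v}\vee z_{k,(\sigma,\tau)+\Lambda(i,v)} .$$
This takes $O(kN2^{t+t'})$ gates for each pair $(a,b)$.

*The output.* The circuit computes
$$\bigvee_a\bigwedge_\sigma\bigvee_b\bigwedge_\tau M\big(e^{(a,\sigma,b,\tau)}\big).$$
It has $O(N^22^{t+t'}(s+N^2))$ gates, which is within the claimed bound.

Suppose that a completion $x$ has $f(x)=0$. For any $a$ and $b$, the cell $c=(a,h_a(x),b,g_b(x))$ satisfies $e^c\le e(x)$, so $M(e^c)=0$. Hence the output is $0$.

Suppose instead that there are at most $R$ completions and that $f$ accepts all of them. Choose $a$, and then $b$ for each $\sigma$, so that every resulting cell contains at most one completion. Then $e^c$ is either all ones or equal to $e(x)$ for a completion $x$. Hence the output is $1$.

*The rules.* Take an atom for each gate, with $\mathit{access}$ for the output. Give the owner one rule for each gate $g$. According to the type of $g$, its body is $e_{i,v}$, a constant, $K_Ag'\wedge K_Ag''$ or $K_Ag'\vee K_Ag''$, and its head is $g$. All heads are atoms. So, by (1) and $P=C(P,Q)$, the formula $K_Ag$ is $\mathbf t$ exactly when the body of its rule is $\mathbf t$. By induction, this happens exactly when gate $g$ has value $1$, whatever the environment is. ∎

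### 5.2 Lower Bound

The hard policy is a joint veto: access is refused when the choices of the principals satisfy a quadratic equation.

**Definition 5.3.** Let $q$ be a power of two, let $R=q^r$, and let $8r<k\le q$. Identify the $q$ options other than abstention with the elements of $\mathbb F_q$, and fix distinct $\alpha_1,\dots,\alpha_k\in\mathbb F_q$. Using an $\mathbb F_q$-linear identification of $\mathbb F_q^{4r}$ with $\mathbb F_R^4$, define
$$a(x)=\sum_{i=1}^kx_i\,(1,\alpha_i,\dots,\alpha_i^{4r-1})\in\mathbb F_R^4,\qquad \theta(y)=y_1y_2+y_3y_4,$$
and $H=\{x\in\mathbb F_q^k\mid\theta(a(x))=0\}$. The policy $f_{q,r,k}$ refuses access if and only if nobody abstains and $x\in H$.

**Theorem 5.4.** *For every integer $c>10$ there is a $q_0$ with the following property. Let $q\ge q_0$ be a power of two, let $r$ be an integer with $1\le r\le q^{1/(3c^2)}$, and let $k=cr$ and $R=q^r$. Then $f_{q,r,k}$ has a circuit with at most $q^2$ gates, and every rule monitor of tolerance $R$ for it has size at least*
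$$R^{\,1-10/c}.$$

For these policies Theorem 5.1 gives size $R\cdot q^{O(1)}=R^{1+O(1/r)}$. So the two exponents approach $1$ as $c$ and $r$ grow.

The proof is in the appendix. It uses Razborov's approximation method, with two changes that preserve the exponent.

- Unfolding the two nested fixpoints of the well-founded semantics into a circuit could cube the size. We instead run the fixpoint construction on the approximators, and charge each gate once for all stages.
- The usual argument for codes limits terms to half the dimension of the code. The quadratic equation lets us use terms that mention all but $8r$ of the $k$ principals.

## 6 Consequences for Access Control

Polynomial-size rule monitors can always handle polynomially many completions, and in general no more.

**Corollary 6.1.** *Let $\rho:\mathbb N\to\mathbb N$ be nondecreasing.*

1. *If $\rho$ is polynomially bounded, then every family of policies with circuits of size polynomial in $N$ has rule monitors of tolerance $\rho(N)$ and polynomial size.*
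2. *If $\rho(N)=N^{\omega(1)}$, then some such family does not.*

*Proof.* Part 1 follows from Theorem 5.1. For part 2, apply Theorem 5.4 with $c=20$ and $r=\lfloor\min(\log_q\rho(q),\,q^{1/1200})\rfloor$. For large $q$ we have $q\le N\le q^2$ and $\rho(N)\ge q^r$. The size is at least $q^{r/2}\ge N^{r/4}$, and $r\to\infty$. ∎

The restriction to rules also has an unconditional exponential cost.

**Corollary 6.2.** *There is a family of policies for which unlimited tolerance is achieved by monitors of size $O(N^2)$, but needs rule monitors of size $2^{N^{\Omega(1)}}$.*

*Proof.* Combine Proposition 4.4 with Theorem 5.4 for $c=20$ and $r=\lfloor q^{1/1200}\rfloor$. ∎

Cramer et al. measure complexity for a fixed first-order theory and a varying objective structure. In that setting, where $p_v$ is a ground atom $p(v)$, tolerance costs quantifiers.

**Corollary 6.3.** *Fix $r\ge1$ and $k=20r^2$. Consider a fixed finite first-order rule monitor without subjective function or constant symbols, whose formulas have quantifier depth at most $d$. Suppose that for all large powers of two $q$, it has tolerance $q^r$ for $f_{q,r,k}$ over some objective structure with $O(q\log q)$ elements. Then $d\ge r$.*

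*Proof.* Expanding quantifiers and evaluating objective symbols gives a propositional rule monitor of size $O((q\log q)^d)$. By Theorem 5.4 with $c=20r$, this size is at least $q^{r-1/2}$. ∎

Finally, the hard policies arise in the main application of Cramer et al., strong global negative revocation. There, an agent other than the owner has access if someone with access delegates to it and nobody with access revokes it.

Write a circuit for $f_{q,r,k}$ with NOR gates, over the inputs $[x_i=v]$ with $v\in[q]$. Create an agent for each input and each gate. The owner delegates to all principals and all gate agents. Principal $i$ chooses $v$ by delegating to the input agent $(i,v)$. Each input or gate agent revokes the gates that it feeds. This graph is acyclic, and on each profile the output agent has access exactly when the policy accepts. So Theorem 5.4 applies to every tolerant rule implementation of this instance of the revocation scheme.

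## 7 Related Work

We first discuss work on computing with undefined values, and then the sources of our techniques.

### 7.1 Computing with undefined values

Ambrossio and Cramer (2019) give a query-driven decision procedure for dAEL. We know of no earlier size lower bound for dAEL theories.

The closest work is that of Ikenmeyer et al. (2019) on *hazard-free circuits*. Example 2.1 is the classical multiplexer hazard, and the link between undefined inputs and monotone circuits is theirs. From it they obtain unconditional exponential lower bounds when any number of inputs may be undefined. When at most $j$ of $k$ inputs are undefined, they prove an upper bound of $(ke/j)^{2j}(s+6)+O(k^{2.71j})$, and a lower bound of $2^{\Omega(j)}$ under a hardness assumption for the clique problem.

For $q=1$, Theorem 5.1 gives size $2^j\,\mathrm{poly}(k,s)$. Our requirement is weaker than theirs in one respect: a refusal may be $\mathbf f$ or $\mathbf u$. So the theorem is not an upper bound for hazard-free circuits. Theorem 5.4 is unconditional, has a nearly optimal exponent in the number of completions, and covers recursion.

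Bessiere et al. (2009) relate monotone circuits to CNF encodings in which unit propagation detects that a product of domains contains no solution of a constraint. Tolerance is an analogous requirement, restricted to products of bounded size.

### 7.2 Proof techniques

The approximation method is due to Razborov (1985). Andreev (1985) and Alon and Boppana (1987) applied it to the question of whether a product of lists contains a codeword. Our closure operation and the use of Janson's inequality follow Rossman (2014); see also Cavalar et al. (2022). The related fusion method (Karchmer, 1993) is known to handle a single least fixpoint. Our treatment of a whole chain of approximators resembles the treatment of all thresholds of a gate in monotone real circuits (Pudlák, 1997). Lemma A.2 is a two-source extractor estimate in the style of Chor and Goldreich (1988).

The upper bound combines two-level hashing (Fredman et al., 1984), the syndrome trellis (Wolf, 1978) and linear hashing (Jaber et al., 2025). Replacing negated inputs by monotone substitutes goes back to Berkowitz (1982).

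## 8 Conclusion and Future Work

Under the well-founded semantics, propositional rule theories can contain all faults with at most $R$ completions at a cost of $R$ times a polynomial. For explicit policies with many options per principal, size $R^{1-\varepsilon}$ is necessary, even with recursion and additional trusted agents.

Two questions remain. Our lower bound needs $q$ to be at least a large power of $k$, so it does not determine the exponent for yes/no statements. We also do not know whether the upper bound still holds if $K_A\mathit{access}$ must be $\mathbf f$ whenever all completions are refused.

## References

- N. Alon and R. B. Boppana. The monotone circuit complexity of Boolean functions. *Combinatorica* 7, 1987.
- D. A. Ambrossio and M. Cramer. A query-driven decision procedure for distributed autoepistemic logic with inductive definitions. arXiv:1910.04010, 2019.
- A. E. Andreev. On a method for obtaining lower bounds for the complexity of individual monotone functions. *Soviet Math. Dokl.* 31, 1985.
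- S. J. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.
- C. Bessiere, G. Katsirelos, N. Narodytska and T. Walsh. Circuit complexity and decompositions of global constraints. *IJCAI*, 2009.
- B. P. Cavalar, M. Kumar and B. Rossman. Monotone circuit lower bounds from robust sunflowers. *Algorithmica* 84, 2022.
- B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.* 17, 1988.
- M. Cramer, P. Van Hertum, B. Bogaerts and M. Denecker. Distributed autoepistemic logic: semantics, complexity, and applications to access control. arXiv:2306.02774, 2023.
- M. Denecker, V. Marek and M. Truszczyński. Uniform semantic treatment of default and autoepistemic logics. *Artif. Intell.* 143, 2003.
- M. L. Fredman, J. Komlós and E. Szemerédi. Storing a sparse table with O(1) worst case access time. *J. ACM* 31, 1984.
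- C. Ikenmeyer, B. Komarath, C. Lenzen, V. Lysikov, A. Mokhov and K. Sreenivasaiah. On the complexity of hazard-free circuits. *J. ACM* 66, 2019. arXiv:1711.01904.
- M. Jaber, V. M. Kumar and D. Zuckerman. Linear hashing is optimal. arXiv:2505.14061, 2025.
- S. Janson, T. Łuczak and A. Ruciński. *Random Graphs*. Wiley, 2000.
- M. Karchmer. On proving lower bounds for circuit size. *Structure in Complexity Theory*, 1993.
- P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *J. Symb. Logic* 62, 1997.
- A. A. Razborov. Lower bounds for the monotone complexity of some Boolean functions. *Soviet Math. Dokl.* 31, 1985.
- B. Rossman. The monotone complexity of k-clique on random graphs. *SIAM J. Comput.* 43, 2014.
- J. K. Wolf. Efficient maximum likelihood decoding of linear block codes using a trellis. *IEEE Trans. Inf. Theory* 24, 1978.

## A Proof of Theorem 5.4

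Fix $c,q,r,k,R$ as in the theorem, and put
$$\ell=k-8r,\qquad w=(R/8)^{1/k},\qquad p=w/q,\qquad \Theta=(q+1)^k,$$
$$\eta=\frac1{16\,\Theta^5},\qquad L=2k\ln(1/\eta),\qquad D=L/p .$$
Then $q^{1/c}/2\le w\le q^{1/c}$ and $k\le L=O(k^2\log q)$. Since $k\le c\,q^{1/(3c^2)}$, we can choose $q_0$ so that
$$32L\le q^{1/c^2}\qquad\text{and}\qquad w\ge8kL.\tag{2}$$
In particular, $k\le q$ and $R=8w^k\ge8\cdot2^k$.

Let $\Omega=[k]\times\mathbb F_q$. We identify a subset of $\Omega$ with its vector of bits, and $x\in\mathbb F_q^k$ with the set $\{(i,x_i)\mid i\in[k]\}$. For $S\subseteq\Omega$, the environment $\mathcal E_S$ is given by
$$T_i=\{\neg K_ip_v\Rightarrow p_v\mid(i,v)\in S\}.$$

By (1), $C(P,Q)_i$ depends only on $Q_i$. By induction on $t$, the set $P^t_i$ contains all structures, and $Q^t_i$ is the set of models of $\{p_v\mid(i,v)\in S\}$. So the open options of $i$ are abstention and those $v$ with $(i,v)\in S$.

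The first lemma expresses refusal in these environments by two nested monotone fixpoints.

**Lemma A.1.** *For every rule monitor of size $m\ge1$ there are monotone multi-output circuits $F(Y,Z,S)$ and $G(Y,Z,S)$, with $n=O(m)$ gates and $Y,Z$-variables in total, such that the following holds. Let*
$$Z_0=(1,\dots,1),\qquad Y_t=\mathrm{lfp}\,F(\cdot,Z_t,S),\qquad Z_{t+1}=G(Y_t,Z_t,S).\tag{3}$$
*Then a designated component $\mathrm{out}(S)$ of $Z_n$ is $1$ if and only if the monitor does not grant access in $\mathcal E_S$.*

*Proof.* If $\psi$ is a modal complex, then $K_B\psi$ and $K_B\mathit{false}\vee\psi$ have the same value in every pair $(P,Q)$. So, at linear cost, we may assume that rule bodies are built with $\wedge$ and $\vee$ from constants and formulas $K_Bl$ and $\neg K_Bl$. The unnegated formulas are read in $P$ and the negated ones in $Q$.

Let $\mathcal K$ consist of $K_A\mathit{access}$ and the formulas $K_Bl$ in these bodies with $B$ trusted. Let $\kappa(P)\in\{0,1\}^{\mathcal K}$ list their values in $P$. For the least DPWS all these values are $0$.

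By (1), $K_Bl$ holds in $C(P,Q)$ if and only if a rule of $B$ with head $l$ or *false* fires, or two rules of $B$ with complementary heads fire. So $\kappa(C(P,Q))$ is computed by a monotone circuit $\Gamma$ of size $O(m)$. Its inputs are values of formulas $K_Bl$ in $P$ and negated values of such formulas in $Q$, where $B$ may also be a principal.

The principals' components of $C(\cdot,Q)$ are constant, so we may substitute them before taking the least fixpoint. In $P^t$, all formulas $K_il$ have value $0$. In $Q^t$, the formula $K_ip_v$ has the value of bit $(i,v)$ of $S$, and all other $K_il$ have value $0$.

Let $Z^t$ be the complement of $\kappa(P^t)$. Substituting the principals' values into $\Gamma$ gives a monotone circuit $F$ with
$$\kappa(Q^t)=\mathrm{lfp}\,F(\cdot,Z^t,S).$$
For $P^{t+1}=\mathrm{St}(Q^t)$, complement all inputs and outputs of $\Gamma$, which exchanges $\wedge$ and $\vee$. Substituting the principals' values now gives a monotone circuit $G$ with
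$$Z^{t+1}=\mathrm{gfp}\,G(\kappa(Q^t),\cdot,S).$$

Write $Y(Z)=\mathrm{lfp}\,F(\cdot,Z,S)$. Since $Z^0$ is all ones, the limit of the $Z^t$ is the greatest fixpoint of $Z\mapsto\mathrm{gfp}\,G(Y(Z),\cdot,S)$. By the diagonal rule for nested greatest fixpoints, this is the greatest fixpoint of $Z\mapsto G(Y(Z),Z,S)$. The iteration (3) reaches it within $n$ steps. We designate the component of $K_A\mathit{access}$. ∎

The next lemma says that $H$ resembles the whole space for any two tests that each ignore at least $8r$ principals.

**Lemma A.2.** *The density of $H$ in $\mathbb F_q^k$ lies between $1/R$ and $2/R$. Moreover, let $U,V\subseteq[k]$ have size at most $\ell$, and let $E$ be the conjunction of a condition on $x|_U$ and a condition on $x|_V$. Then*
$$\Pr_{x\in H}[E]\le\Pr_{x\in\mathbb F_q^k}[E]+1/R .$$

*Proof.* Vandermonde matrices are invertible, so $a$ maps any $4r$ coordinates bijectively onto $\mathbb F_R^4$. Hence $a(x)$ is uniform for uniform $x$. Counting separately for $(y_1,y_3)\neq(0,0)$ and $(y_1,y_3)=(0,0)$, the form $\theta$ has $(R^2-1)R+R^2$ zeros. This gives the density.

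Let $\chi$ be a nontrivial additive character of $\mathbb F_R$. Then
$$1_H(x)=\frac1R\sum_{\lambda\in\mathbb F_R}\chi\big(\lambda\,\theta(a(x))\big).$$
Choose disjoint sets $I\subseteq[k]\setminus U$ and $J\subseteq[k]\setminus V$ of size $4r$, and fix the coordinates outside $I\cup J$. Write $a(x)=y+z$, where $y$ is the contribution of $I$. Then $y$ and $z$ are independent and uniform. The condition on $x|_U$ depends only on $z$, and the condition on $x|_V$ only on $y$.

We have $\theta(y+z)=\theta(y)+\theta(z)+\beta(y,z)$, where $\beta(y,z)=y_1z_2+y_2z_1+y_3z_4+y_4z_3$ is nondegenerate. For $\lambda\ne0$, the $R^4\times R^4$ matrix with entries $\chi(\lambda\beta(y,z))=\pm1$ has orthogonal rows, so its operator norm is $R^2$. Hence
$$\big|\mathbb E\,[\,u(y)\,u'(z)\,\chi(\lambda\beta(y,z))\,]\big|\le R^{-2}$$
for all functions $u,u'$ bounded by $1$ in absolute value.

Averaging over the fixed coordinates gives $|\mathbb E[1_E\cdot\chi(\lambda\theta(a(x)))]|\le R^{-2}$ for $\lambda\neq 0$. Therefore $\Pr[E\cap H]\le\Pr[E]/R+R^{-2}$. Divide by $\Pr[H]\ge1/R$. ∎

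Let $\mathbf S$ contain each element of $\Omega$ independently with probability $p$. A tolerant monitor must distinguish $\mathbf S$ from the points of $H$.

**Lemma A.3.** *If the rule monitor has tolerance $R$ for $f_{q,r,k}$, then $\mathrm{out}(x)=1$ for all $x\in H$, and $\Pr[\mathrm{out}(\mathbf S)=0]\ge1/2$.*

*Proof.* For $x\in H$, the environment $\mathcal E_x$ has $2^k\le R$ completions. One of them is $x$, which the policy refuses.

By (2), the expected number of completions in $\mathcal E_{\mathbf S}$ is $(1+w)^k\le w^ke^{k/w}\le R/4$. The expected number of $x\in H$ with $x\subseteq\mathbf S$ is $p^k|H|\le2w^k/R=1/4$. By Markov's inequality, with probability at least $1/2$ there are at most $R$ completions and the policy accepts all of them. ∎

We now define the approximators.

**Definition A.4.** A *term* is a partial function from $[k]$ to $\mathbb F_q$ whose domain has size at most $\ell$, viewed as a subset of $\Omega$. A family $\mathcal A$ of terms *accepts* $S\subseteq\Omega$ if one of its terms is a subset of $S$. It *forces* a term $X$ if
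$$\Pr[\mathcal A\text{ does not accept }\mathbf S\cup X]\le\eta .$$
It is *closed* if it contains every term that it forces.

There are at most $\Theta$ terms. A closed family contains every term that extends one of its members. The empty family is closed, and so is any intersection of closed families.

The least closed family $\mathrm{cl}(\mathcal A)$ containing $\mathcal A$ is obtained by adding forced terms one at a time. Adding a forced term $X$ changes the verdict on $\mathbf S$ only if $X\subseteq\mathbf S$ and the previous family does not accept $\mathbf S=\mathbf S\cup X$. So each addition changes the verdict with probability at most $\eta$.

The following lemma bounds the minimal terms of an entire chain of closed families. The bound does not depend on the length of the chain, which is why recursion causes no loss.

**Lemma A.5.** *Let $\mathcal A_0\supseteq\mathcal A_1\supseteq\cdots$ be closed families, and let $\mathcal M$ be the set of terms that are inclusion-minimal in at least one of them. Let $U\subseteq[k]$ with $|U|\le\ell$, and let $W$ be a term whose domain is contained in $U$. Then at most $D^{|U|-|W|}$ terms in $\mathcal M$ have domain $U$ and extend $W$.*

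*Proof.* Fix $U$, and suppose that $W$ is a counterexample of maximum size. Then $d=|U|-|W|\ge1$. Let $\mathcal X$ be the set of terms counted, and let $\mathcal G=\{X\setminus W\mid X\in\mathcal X\}$. We have $|\mathcal G|>D^d$. By the choice of $W$, each set of size $j\ge1$ lies in at most $D^{d-j}$ members of $\mathcal G$.

Janson's inequality (Janson et al., 2000, Theorem 2.18) states that $\mathbf S$ contains no member of $\mathcal G$ with probability at most $\exp(-\mu^2/\Delta)$. Here $\mu=|\mathcal G|p^d$, and $\Delta$ is the sum of $p^{|J\cup J'|}$ over all ordered pairs of intersecting members $J,J'$ of $\mathcal G$, including $J=J'$. Since $Dp=L\ge k$,
$$\Delta\le|\mathcal G|\sum_{j=1}^d\binom djD^{d-j}p^{2d-j}\le\mu^2\big((1+1/L)^d-1\big)\le\mu^2\cdot\frac{2k}L .$$
So the probability is at most $e^{-L/(2k)}=\eta$, and $\mathcal X$ forces $W$.

Let $t$ be least such that some $X\in\mathcal X$ is minimal in $\mathcal A_t$. The chain is decreasing, so $\mathcal X\subseteq\mathcal A_t$. As $\mathcal A_t$ is closed, it contains $W$. But $W$ is a proper subset of $X$, a contradiction. ∎

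*Proof of Theorem 5.4.* Each of the $4r\log q$ bits of $a(x)$ is a parity of input bits. Each bit of $\theta$ is a quadratic form over $\mathbb F_2$. So the policy has a circuit with $O(Nr\log q+(r\log q)^3)$ gates, which is at most $q^2$ for large $q$.

Now take a rule monitor of tolerance $R$ and size $m$. It is nonempty, because it sometimes grants access. Let $F,G,n$ be as in Lemma A.1, and write $Y_t(S)$ and $Z_t(S)$ for the iterates (3). We show that $n\ge R^{1-9/c}$. For this we may assume that $n\le R\le\Theta$.

**The approximate computation.** Evaluate $F$ and $G$ on closed families as follows.

- Input $(i,v)$ becomes the closure of the family whose only term is $\{(i,v)\}$.
- The constants $0$ and $1$ become the empty family and the family of all terms.
- An $\wedge$-gate takes the intersection, and an $\vee$-gate takes the closure of the union.

This defines monotone maps $\hat F$ and $\hat G$ on vectors of closed families. Let $\hat Z_0$ be the greatest such vector. For $t<n$, let
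$$\hat Y_t=\mathrm{lfp}\,\hat F(\cdot,\hat Z_t),\qquad\hat Z_{t+1}=\hat G(\hat Y_t,\hat Z_t).$$
The *stage-$t$ value* of a gate or input is its value at $(\hat Y_t,\hat Z_t)$. By monotonicity, $\hat Z_t$ and $\hat Y_t$ decrease with $t$. So the stage values of each gate or input form a decreasing chain.

Let $\mathcal O$ be the designated component of $\hat Z_n$. Write $\pi_S\mathcal A\in\{0,1\}$ for whether $\mathcal A$ accepts $S$, and apply $\pi_S$ to vectors componentwise.

**Step 1: $\mathcal O$ does not contain the empty term.** Compute each $\hat Y_t$ by iterating from the least vector. This takes at most $n\Theta+1$ evaluations of $\hat F$. Including the inputs, the whole computation takes at most $n^2(n\Theta+2)+\Theta\le4n^3\Theta$ closures. So it adds a forced term at most $4n^3\Theta^2\le4\Theta^5$ times.

The probability that some addition changes a verdict on $\mathbf S$ is at most $4\Theta^5\eta=1/4$. By Lemma A.3, there is therefore a set $S$ with $\mathrm{out}(S)=0$ on which no addition changes a verdict.

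For this $S$, the map $\pi_S$ is exact at the inputs and at every $\vee$-gate evaluated. An intersection accepts $S$ only if both operands do. Hence
$$\pi_S\hat F(\hat Y,\hat Z)\le F(\pi_S\hat Y,\pi_S\hat Z,S)$$
in every evaluation performed, and likewise for $G$.

We have $\pi_S\hat Z_0=Z_0(S)$. Suppose that $\pi_S\hat Z_t\le Z_t(S)$. Induction along the inner iteration gives $\pi_S\hat Y_t\le Y_t(S)$, and then $\pi_S\hat Z_{t+1}\le Z_{t+1}(S)$. So $\mathcal O$ does not accept $S$, and in particular it does not contain the empty term.

**Step 2: $\mathcal O$ accepts less than half of $H$.** If $\mathcal O$ accepts $x$, then $x|_U$ is minimal in $\mathcal O$ for some $U$, and $U$ is nonempty by Step 1. By Lemma A.5, for a given $U$ this happens for at most a fraction $(D/q)^{|U|}=(L/w)^{|U|}$ of $\mathbb F_q^k$. Lemma A.2 and (2) give
$$\Pr_{x\in H}[\mathcal O\text{ accepts }x]\le(1+L/w)^k-1+\frac{2^k}R\le e^{1/8}-1+\frac18<\frac12 .$$

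**Step 3: every other point of $H$ is lost at some gate.** Say that $x\in H$ is *lost* at an $\wedge$-gate if, for some $t<n$, the stage-$t$ values of both operands accept $x$ but their intersection does not.

Suppose that $x$ is lost at no gate. Closures only enlarge families, so for every $t<n$,
$$F(\pi_x\hat Y_t,\pi_x\hat Z_t,x)\le\pi_x\hat F(\hat Y_t,\hat Z_t)=\pi_x\hat Y_t,\qquad G(\pi_x\hat Y_t,\pi_x\hat Z_t,x)\le\pi_x\hat Z_{t+1}.$$
We show by induction that $Z_t(x)\le\pi_x\hat Z_t$. This holds for $t=0$. If it holds for $t$, the first inequality makes $\pi_x\hat Y_t$ a prefixpoint of $F(\cdot,Z_t(x),x)$. Hence $Y_t(x)\le\pi_x\hat Y_t$, and the second inequality gives the claim for $t+1$.

Since $\mathrm{out}(x)=1$ by Lemma A.3, $\mathcal O$ accepts $x$. By Step 2, more than half of the points of $H$ are therefore lost at some gate.

**Step 4: each gate loses few points.** Fix an $\wedge$-gate. Let $\mathcal M$ and $\mathcal M'$ be the sets of Lemma A.5 for the chains of its two operands. If $x$ is lost there, then $x|_U\in\mathcal M$ and $x|_V\in\mathcal M'$ for some $U,V$ with $|U\cup V|>\ell$. To see this, take minimal terms contained in $x$ from the two operands at the stage in question. If their union were a term, it would lie in both operands.

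Fix $U$ and $V$. By Lemma A.5 there are at most $D^{|U|}$ choices for $x|_U$. By the same lemma with $W=x|_{U\cap V}$, each leaves at most $D^{|V\setminus U|}$ choices for $x|_V$. So the two conditions hold for at most a fraction $(L/w)^{|U\cup V|}\le(L/w)^\ell$ of $\mathbb F_q^k$.

By Lemma A.2 and $1/R\le w^{-k}\le(L/w)^\ell$, they hold for at most a fraction $2(L/w)^\ell$ of $H$. There are at most $4^k$ pairs $(U,V)$. So the gate loses at most a fraction $2\cdot4^k(L/w)^\ell$ of $H$.

**Conclusion.** Steps 3 and 4 give $n\ge(w/L)^\ell/4^{k+1}$. Using $w\ge q^{1/c}/2$, $\ell=(c-8)r$ and (2),
$$n\ \ge\ \frac{R^{1-8/c}}{(2L)^k\,4^{k+1}}\ \ge\ \frac{R^{1-8/c}}{(32L)^k}\ \ge\ R^{1-9/c}.$$
By Lemma A.1, $n\le C_0m$ for an absolute constant $C_0$. For large $q$ we have $C_0\le R^{1/c}$, so $m\ge R^{1-10/c}$. ∎
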